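# Global stability of a fractional HIV-AIDS epidemic model with non-monotone incidence rate and unequal memory orders

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the SICA model with positive parameters, Caputo derivatives of orders $\alpha_1,\dots,\alpha_4\in(0,1]$, and incidence $f(S,I)I$, where $f$ is sufficiently regular, $f(0,I)=0$ and $\partial f/\partial S>0$. The basic reproduction number $R_0$ is shown to determine the global dynamics in two cases: when the orders are equal and $\partial f/\partial I\le\partial f/\partial S$, and when the orders are arbitrary and $\partial f/\partial I\le0$. The additional hypothesis imposed at the endemic equilibrium in earlier work is not needed. If the threshold behaviour is required for all parameter values and all positive multiples of $f$, then the first inequality is also necessary, and so is the second when $\alpha_1\ne\alpha_2$. For $R_0\neq1$ and $\alpha=\min_i\alpha_i<1$, we find the exact coefficient of $t^{-\alpha}$ in the approach to the stable equilibrium.

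**Keywords:** HIV-AIDS infection; Caputo derivative; Non-monotone incidence; Lyapunov functions; Global stability.

## 1 Introduction

Antiretroviral therapy has turned HIV infection into a chronic condition, in which patients may enter and leave treatment over many years. The SICA model of Silva and Torres [1] describes this situation with four compartments. Two further effects are relevant on such a time scale. One is memory, often represented by fractional derivatives. The other is the reaction of the population to a high prevalence, which can make the incidence fall as the number of infected people grows [2, 3].

In [4], Lotfi et al. treat the integer-order SICA model with incidence $f(S,I)I$. They assume that $f$ vanishes at $S=0$, increases in $S$ and does not increase in $I$, hypotheses labelled $(H_1)$–$(H_3)$. For the global stability of the endemic equilibrium, they add a condition of the type used by Korobeinikov [5]:
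$$
\Big(1-\frac{f(S,I)}{f(S,I^*)}\Big)\Big(\frac{f(S,I^*)}{f(S,I)}-\frac{I}{I^*}\Big)\le0\quad\text{for all }S,I>0. \tag{$H_4$}
$$
Fractional SICA models are studied in [6, 7]. The work closest to ours is that of Boukhouima, Lotfi, Mahrouf, Rosa, Torres and Yousfi [8], whose Theorem 4 extends the result of [4] to one common Caputo order, again under $(H_1)$–$(H_4)$. Condition $(H_4)$ excludes the incidence rates of [2, 3].

For integer-order SIR and SIRS models, Dénes and Röst [9] and Mohamed et al. [10] reach wide classes of incidence rates with the help of planar methods. Avila-Vales and Cervantes-Pérez [11] use a Lyapunov function under additional inequalities. For general systems with unequal orders, Diethelm et al. [12] obtain local stability, with an algebraic upper bound on the decay, from the linearization.

Here we allow each compartment its own order and prove the following, under $(H_1)$, $(H_2)$ and the regularity assumption $(H_0)$ of Section 2.

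* For the model of [8], in which the orders are equal, $(H_4)$ can be deleted and $(H_3)$ can be weakened to $\partial f/\partial I\le\partial f/\partial S$ (Theorems 3 and 4). To our knowledge, this is new even for ordinary derivatives.
* Under $(H_3)$, the same conclusions hold for four arbitrary orders, again without $(H_4)$.
* If these conclusions are to hold for all parameters and all transmission rates, then the first condition is necessary, and so is $(H_3)$ when $S$ and $I$ have different orders (Theorem 6).

The proofs rest on two new Lyapunov functions. In contrast with [7, 8], we do not use the fractional invariance principle of [13]. Convergence is derived from a time average and a linear Volterra estimate.

Section 2 contains the model and its basic properties. Global stability and the rate of convergence are proved in Section 3, and the necessity of the hypotheses in Section 4. Section 5 gives applications and Section 6 concludes.

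## 2 Well-posedness of the model

### 2.1 Mathematical model

Let $S$, $I$, $C$ and $A$ count the susceptible individuals, the infected without symptoms, those under treatment, and those with AIDS. We consider
$$
\begin{cases}
D^{\alpha_1}S=\Lambda-\mu S-f(S,I)I,\\
D^{\alpha_2}I=f(S,I)I-(\rho+\phi+\mu)I+\sigma A+\omega C,\\
D^{\alpha_3}C=\phi I-(\omega+\mu)C,\\
D^{\alpha_4}A=\rho I-(\sigma+\mu+d)A,
\end{cases}\tag{1}
$$
with positive parameters, orders $\alpha_i\in(0,1]$ and initial data $(S_0,I_0,C_0,A_0)\in\mathbb R_+^4$. We write $X=(S,I,C,A)$, denote the right-hand side by $F(X)$, and put $J=f(S,I)I$. For continuous $u$ and $v$, the Caputo equation $D^\nu u=v$ is understood in its usual integral form
$$u(t)=u(0)+\frac1{\Gamma(\nu)}\int_0^t(t-s)^{\nu-1}v(s)\,ds .$$

The following hypotheses are assumed throughout. Subscripts $S$ and $I$ denote partial derivatives.

* $(H_0)$ $f$ is $C^1$ on $(0,\infty)\times[0,\infty)$, and $J$ is locally Lipschitz on $\mathbb R_+^2$.
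* $(H_1)$ $f(0,I)=0$ for $I\ge0$.
* $(H_2)$ $f_S>0$ for $S>0$, $I\ge0$.

They imply $f>0$ for $S>0$. We also use one of two conditions, each for $S>0$, $I\ge0$:
$$
(H_3)\quad f_I\le0,\qquad\qquad (H_3')\quad f_I\le f_S .
$$
Clearly $(H_3)$ implies $(H_3')$. The weaker condition says that moving individuals from $S$ to $I$ does not raise the rate at which each infective produces new cases. **In Sections 2 and 3 we assume one of the following.**

* **Case 1.** $\alpha_1=\alpha_2=\alpha_3=\alpha_4$ and $(H_3')$ holds.
* **Case 2.** The orders are arbitrary and $(H_3)$ holds.

Set $\xi_1=\rho+\phi+\mu$, $\xi_2=\omega+\mu$, $\xi_3=\sigma+\mu+d$, $p=\omega\phi/\xi_2$, $q=\sigma\rho/\xi_3$, $S_f=\Lambda/\mu$, and
$$
m=\xi_1-p-q=\mu+\frac{\phi\mu}{\xi_2}+\frac{\rho(\mu+d)}{\xi_3}>\mu,\qquad R_0=\frac{f(S_f,0)}{m}. \tag{2}
$$
This is the reproduction number of [4, 8]. An equilibrium is *globally asymptotically stable* in a set if it is Lyapunov stable and attracts every solution starting in that set.

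### 2.2 Preliminary results

We write $k*u(t)=\int_0^tk(s)u(t-s)\,ds$ and, for $u$ defined on $\mathbb R$, $k\star u(t)=\int_0^\infty k(s)u(t-s)\,ds$. A hat denotes the Laplace transform. We need three classical facts.

**(F1) Mittag-Leffler kernels** [14]. For $0<\nu\le1$ and $\lambda>0$, let $e_{\nu,\lambda}(t)=E_\nu(-\lambda t^\nu)$ and $r_{\nu,\lambda}=-e_{\nu,\lambda}'/\lambda$. Both are positive and decreasing on $(0,\infty)$, and $e_{\nu,\lambda}(t)\to0$ as $t\to\infty$. Moreover $\int_0^\infty r_{\nu,\lambda}=1/\lambda$ and $\hat r_{\nu,\lambda}(s)=(s^\nu+\lambda)^{-1}$ for $\operatorname{Re}s\ge0$. If $\nu<1$, then $t^\nu e_{\nu,1}(t)\to1/\Gamma(1-\nu)$. The equation $D^\nu u=v$ is equivalent to
$$u=u(0)e_{\nu,\lambda}+r_{\nu,\lambda}*(v+\lambda u).\tag{3}$$

**(F2) Paley–Wiener theorem** [15, Chapter 2, Theorem 4.1]. Let $B\in L^1(0,\infty)$ be matrix-valued, with $\det(\mathrm{Id}-\hat B(s))\ne0$ for $\operatorname{Re}s\ge0$. Then there is $Q\in L^1(0,\infty)$ with $Q=B+B*Q=B+Q*B$. The locally integrable solution of $u=v+B*u$ is $u=v+Q*v$.

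**(F3) Wiener's theorem** [16, Chapter 9]. Let $k\in L^1(0,\infty)$, with $\hat k\neq0$ everywhere on the imaginary axis. If $u$ is bounded and continuous on $\mathbb R$ and $k\star u=0$, then $u=0$.

Let $e_i,r_i$ $(i=1,\dots,4)$ be the kernels of (F1) for $(\nu,\lambda)=(\alpha_1,\mu)$, $(\alpha_2,\xi_1)$, $(\alpha_3,\xi_2)$, $(\alpha_4,\xi_3)$. By (3), solutions of (1) satisfy
$$
\begin{aligned}
S&=S_f+(S_0-S_f)e_1-r_1*J, & I&=\iota+r_2*J+k*I,\\
C&=C_0e_3+\phi\, r_3*I, & A&=A_0e_4+\rho\, r_4*I,
\end{aligned}\tag{4}
$$
where
$$\iota=I_0e_2+r_2*(\omega C_0e_3+\sigma A_0e_4),\qquad k=r_2*(\omega\phi\,r_3+\sigma\rho\,r_4).$$
The function $\iota$ is bounded and tends to $0$. The kernel $k$ is positive and $\int_0^\infty k=1-m/\xi_1<1$.

**Theorem 1.** *For initial data in $\mathbb R_+^4$, system (1) has a unique solution in $\mathbb R^4_+$, defined on $[0,\infty)$. Solutions with data in a bounded set are uniformly bounded and uniformly equicontinuous.*

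*Proof.* Extend $F$ to $\mathbb R^4$ as $F(X^+)$, where $X^+$ is the componentwise positive part. This map is locally Lipschitz. Hence there is a unique maximal solution, and it is global if it stays bounded [15, Chapter 12].

Let $[0,T]$ lie in its interval of existence. By $(H_0)$ and $(H_1)$, there is $\lambda>0$ with $F_i(X^+)+\lambda X_i^+\ge0$ on $[0,T]$. Then (3) shows that the negative parts satisfy $X_i^-\le\lambda r_{\alpha_i,\lambda}*X_i^-$. Since $\lambda\int_0^Tr_{\alpha_i,\lambda}<1$, they vanish.

In Case 1, the total population $N=S+I+C+A$ satisfies $D^{\alpha_1}N=\Lambda-\mu N-dA$, so
$$N(t)\le S_f+(N(0)-S_f)e_1(t).\tag{5}$$

In Case 2, put $\bar s=\max(S_0,S_f)$. From (4), $S+r_1*J\le\bar s$. Thus $J\le f(\bar s,0)I$, and the integral of $J$ over any interval of length at most $1$ is at most $\bar s/r_1(1)$. Choose $\delta>0$ such that $\vartheta=f(\bar s,0)\int_0^\delta r_2+\int_0^\infty k<1$. Splitting the integral $r_2*J$ at $\delta$ gives
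$$\max_{[0,T]}I\le\sup\iota+\vartheta\max_{[0,T]}I+\frac{\bar s}{r_1(1)}\sum_{n\ge0}r_2(\delta+n).$$
The series converges because $r_2$ is decreasing and integrable. This bounds $I$, and then $C$ and $A$, independently of $T$.

In both cases the bounds are uniform for bounded data. Equicontinuity follows from (3) and the continuity of translation in $L^1$. ∎

**Theorem 2.** *If $R_0\le1$, the only equilibrium is $E_f=(S_f,0,0,0)$. If $R_0>1$, there is exactly one more, $E^*=(S^*,I^*,C^*,A^*)$. It has positive components and $f(S^*,I^*)=m$.*

*Proof.* At an equilibrium, $C=\phi I/\xi_2$, $A=\rho I/\xi_3$, $J=mI$ and $S=S_f-mI/\mu$. So the equilibria other than $E_f$ correspond to the positive roots of $\psi(I)=m$, where
$$\psi(I)=f(S_f-mI/\mu,\,I),\qquad 0\le I\le\Lambda/m.$$
This function is continuous, with $\psi(0)=mR_0$ and $\psi(\Lambda/m)=0$. Also $\psi'=f_I-(m/\mu)f_S<0$, by $(H_3')$ and (2). ∎

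## 3 Global stability

### 3.1 The disease-free equilibrium

We use the standard device of limit equations [15, Chapter 15]. Every solution is extended by $X(t)=X(0)$ for $t<0$.

**Lemma 1.** *Let $X_n$ be solutions with bounded initial data, and let $t_n\ge0$. Suppose that $t_n\to\infty$ or that $X_n(0)\to E_f$. Then a subsequence of $X_n(t_n+\cdot)$ converges locally uniformly on $\mathbb R$. The limit is non-negative, bounded and uniformly continuous, and satisfies on $\mathbb R$*
$$
S=S_f-r_1\star J,\quad I=r_2\star J+k\star I,\quad C=\phi\,r_3\star I,\quad A=\rho\,r_4\star I,\quad J\le mR_0I.\tag{6}
$$

*Proof.* The subsequence exists by Theorem 1 and the Arzelà–Ascoli theorem. By (4), the extended function $X_n$ satisfies the four equations up to an error of at most $|X_n(0)-E_f|\,\varrho(t)$. Here $\varrho$ is independent of $n$, is bounded on $\mathbb R$, and tends to $0$ at $+\infty$. Dominated convergence gives the equations.

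In Case 2, the limit has $S\le S_f$, so $f(S,I)\le f(S_f,0)=mR_0$. In Case 1, (5) gives $S+I\le S_f$, and $(H_3')$ gives $f(S,I)\le f(S+I,0)\le mR_0$. ∎

**Theorem 3.** *In Cases 1 and 2, if $R_0\le1$, then $E_f$ is globally asymptotically stable in $\mathbb R_+^4$.*

*Proof.* A failure of stability or of attraction would give a limit as in Lemma 1 whose value at $0$ is not $E_f$. By (6), it suffices to prove that $I\equiv0$ for every such limit.

Suppose that $\bar I=\sup I>0$. Passing to a further limit of translates preserves (6), so we may assume $I(0)=\bar I$. Since $J\le m\bar I$,
$$\bar I=r_2\star J(0)+k\star I(0)\le\frac m{\xi_1}\bar I+\Big(1-\frac m{\xi_1}\Big)\bar I=\bar I .$$
Equality forces $J(t)=m\bar I$ for all $t\le0$. Hence $S(0)=S_f-m\bar I/\mu$ and $\psi(\bar I)=m$, contrary to Theorem 2. ∎

### 3.2 Persistence and linearization

Let $\Omega=\{X\in\mathbb R_+^4: I+C+A>0\}$. Solutions starting outside $\Omega$ have $I=C=A\equiv0$ and tend to $E_f$.

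**Lemma 2.** *If $R_0>1$ and $X(0)\in\Omega$, then $X(t)$ stays in a compact subset of $(0,\infty)^4$ for $t\ge2$.*

*Proof.* By (4), $I(t)\ge\iota(t)>0$ for $t>0$. Suppose that $\inf_{t\ge1}I(t)=0$. Then there are $t_n\to\infty$ with $I(t_n)=\min_{[1,t_n]}I\to0$.

Pass to the subsequence of Lemma 1. The limit has $I(0)=0$, so (6) shows that it has $I=J=0$ and $S=S_f$ on $(-\infty,0]$. Therefore $f(S(t_n-s),I(t_n-s))\to mR_0$ for each $s\ge0$. Dividing the equation for $I$ in (4) by $I(t_n)$ gives
$$1\ge\int_0^{t_n-1}\big[r_2(s)f(S(t_n-s),I(t_n-s))+k(s)\big]\,ds .$$
By Fatou's lemma, $1\ge1+m(R_0-1)/\xi_1$, which is false.

So $I$ has a positive lower bound on $[1,\infty)$, and by (4) so do $C$ and $A$ on $[2,\infty)$. Finally, $\mu S+J\le\lambda S$ along the solution for some $\lambda$, and (3) gives $S(t)\ge\Lambda\int_0^tr_{\alpha_1,\lambda}$. ∎

For an equilibrium $E$, let $M=DF(E)$, $Y=X-E$ and $\mathcal N(Y)=F(E+Y)-MY=o(|Y|)$. Put $\Delta(s)=\operatorname{diag}(s^{\alpha_i})$ and
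$$
K_0(s)=\frac{p\,s^{\alpha_3}}{s^{\alpha_3}+\xi_2}+\frac{q\,s^{\alpha_4}}{s^{\alpha_4}+\xi_3},\quad K=s^{\alpha_2}+K_0,\quad L=m+K,\quad P=s^{\alpha_1}+\mu .
$$
Note that $1-\hat k=\hat r_2L$. Eliminating the last two variables gives
$$\det(\Delta-M)=(s^{\alpha_3}+\xi_2)(s^{\alpha_4}+\xi_3)\,P\,\chi,\qquad \chi=L-J_I+J_SL/P.$$
Thus $\chi=K+m(1-R_0)$ at $E_f$. At an endemic equilibrium,
$$\chi=K-b+a\,L/P,\qquad a=I^*f_S(S^*,I^*)>0,\quad b=I^*f_I(S^*,I^*).\tag{7}$$

**Lemma 3.** *Let $E=E_f$ if $R_0<1$, and $E=E^*$ if $R_0>1$. Then $E$ is stable. Moreover, if a solution satisfies $X(t_n+\cdot)\to E$ locally uniformly for some $t_n\to\infty$, then $X(t)\to E$.*

*Proof.* We first show that $\operatorname{Re}\chi(s)>0$ for $\operatorname{Re}s\ge0$. By conjugation we may assume $\operatorname{Im}s\ge0$. Then $K_0$, $K$, $L$ and $P$ lie in the closed first quadrant, which settles the case $E=E_f$.

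For $E=E^*$, observe that the quotient of two numbers of that quadrant with positive real parts has positive real part. In Case 2 we have $b\le0$, and the claim follows from (7). In Case 1 we have $b\le a$, and it follows from
$$\chi=K+(a-b)+a\,\frac{K_0+m-\mu}{P}.$$

Let $e=\operatorname{diag}(e_{\alpha_i,1})$, $r=\operatorname{diag}(r_{\alpha_i,1})$ and $B=r\,(\mathrm{Id}+M)$. By (3),
$$Y=eY(0)+r*\mathcal N(Y)+B*Y.$$
Since $\mathrm{Id}-\hat B=(\Delta+\mathrm{Id})^{-1}(\Delta-M)$, (F2) applies and yields
$$Y=Z\,Y(0)+G*\mathcal N(Y),\qquad Z=e+Q*e,\quad G=r+Q*r.\tag{8}$$
Here $G\in L^1$, while $Z$ is bounded and tends to $0$.

Fix $\delta>0$ such that $\|G\|_{L^1}|\mathcal N(Y)|\le|Y|/2$ for $|Y|\le\delta$. On any interval $[0,T]$ where $|Y|\le\delta$, (8) gives $|Y|\le2\|Z\|_\infty|Y(0)|$. This proves stability.

For the last assertion, choose $\ell$ with $\sup_t|\mathcal N(Y(t))|\int_\ell^\infty|G|\le\delta/8$. Then choose $T=t_n\ge\ell$ such that $|Y|<\delta$ on $[T-\ell,T]$ and $|Z(t)Y(0)|\le\delta/8$ for $t\ge T$. At a first time $t>T$ with $|Y(t)|=\delta$, (8) would give $\delta\le\delta/8+\delta/8+\delta/2$. Hence $|Y|<\delta$ on $[T,\infty)$. Now (8) gives $\limsup|Y|\le\frac12\limsup|Y|$, so $Y\to0$. ∎

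### 3.3 Two Lyapunov functions

Let $R_0>1$. Put $\epsilon=1$ in Case 1 and $\epsilon=0$ in Case 2 (if both cases apply, fix either one). Define
$$x=S-S^*,\quad y=I-I^*,\quad z=x+\epsilon y,\quad U=I\,(f(S,I)-m).$$
For a function $V$ of $X$, we write $\dot V=\nabla V\cdot F$.

The next lemma is the main step. Its first ingredient, inequality (9), is an instance of the general relative entropy principle [17]. In Case 1 we add several primitives of one monotone function, an idea from absolute stability theory [18, 19]. In Case 2 we keep the $S$-term of the function in [4, 5, 8] and adapt the other terms to the curve $f(S,I)=m$.

**Lemma 4.** *There is a finite sum $V=\sum_j\Phi_j(u_j(X))$ with the following properties.*

*(i) Each $u_j$ is affine and involves only variables that have the same order.*

*(ii) Each $\Phi_j$ is convex and $C^1$ on an open interval containing $u_j((0,\infty)^4)$.*

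*(iii) $\dot V\le-W$ on $(0,\infty)^4$, where $W\ge0$ is continuous and vanishes only where $z=0$.*

*Proof.* Put $I_C=\xi_2C/\phi$ and $I_A=\xi_3A/\rho$. Then
$$\dot I=U+p(I_C-I)+q(I_A-I),\qquad \dot I_C=\xi_2(I-I_C),\qquad \dot I_A=\xi_3(I-I_A).$$
For a continuous non-decreasing function $h$ on $(0,\infty)$ with primitive $H$, set
$$V_h=H(I)+\frac p{\xi_2}H(I_C)+\frac q{\xi_3}H(I_A).$$
We obtain
$$
\dot V_h=h(I)U-p\,(h(I)-h(I_C))(I-I_C)-q\,(h(I)-h(I_A))(I-I_A)\le h(I)U.\tag{9}
$$
The classical Volterra choice is $h_0(I)=1-I^*/I$.

**Case 1.** Define $g(z)=f((S^*+z)^+,I^*)-m$ on $\mathbb R$. This function is continuous and non-decreasing, and $zg(z)>0$ for $z\ne0$.

The points $(S,I)$ and $(S^*+z,I^*)$ have the same coordinate sum. If $S^*+z>0$, then $(H_3')$ gives $y\,(f(S,I)-m)\le y\,g(z)$. If $S^*+z\le0$, the same inequality holds because $y<0$ and $g(z)=-m$. Hence, by (9),
$$\dot V_{h_0}\le y\,g(z).\tag{10}$$

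To cancel this term, introduce
$$
w=\Big(N-N^*-\frac{d(A-A^*)}{\sigma+d},\ C^*-C,\ \frac{\sigma(A^*-A)}{\sigma+d}\Big),\qquad
\gamma=\Big(\frac{\rho d}{\sigma+d},\ \phi,\ \frac{\rho\sigma}{\sigma+d}\Big),
$$
where $N^*=S^*+I^*+C^*+A^*$, and let $\Theta=\operatorname{diag}(\mu,\xi_2,\xi_3)$. Using $\dot N=-\mu(N-N^*)-d(A-A^*)$ and $\xi_3-\mu=\sigma+d$, we find
$$\dot w=-\Theta w-y\gamma,\qquad z=w_1+w_2+w_3 .$$

Give $\mathbb R^3$ the inner product $\langle w,w'\rangle=\sum_iw_iw_i'/\gamma_i$. Then $z=\langle\gamma,w\rangle$, and $\Theta$ is self-adjoint and positive definite. Let $v_1,v_2$ be an orthonormal basis of $\gamma^\perp$ with $\langle v_1,\Theta v_2\rangle=0$. Put
$$
\gamma_0=\langle\gamma,\gamma\rangle,\quad \lambda_j=\langle v_j,\Theta v_j\rangle>0,\quad \tau_j=\frac{\langle v_j,\Theta\gamma\rangle}{\gamma_0},\quad \tau_0=\frac{\langle\gamma,\Theta\gamma\rangle}{\gamma_0^2}.
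$$
Writing $w=z\gamma/\gamma_0+\eta_1v_1+\eta_2v_2$, we get
$$
\frac{\dot z}{\gamma_0}=-y-\tau_0z-\sum_{j=1}^2\tau_j\eta_j,\qquad \dot\eta_j=-\lambda_j\eta_j-\tau_jz .
$$
The number $\tau_*=\tau_0-\sum_{j=1}^2\tau_j^2/\lambda_j$ is positive, since it is the value of $\langle w,\Theta w\rangle$ at $z=1$, $\eta_j=-\tau_j/\lambda_j$.

In what follows, sums run over those $j\in\{1,2\}$ with $\tau_j\ne0$. For these, put $\zeta_j=-\lambda_j\eta_j/\tau_j$. Then
$$
\dot\zeta_j=\lambda_j(z-\zeta_j),\qquad \frac{\dot z}{\gamma_0}=-y-\tau_*z+\sum_j\frac{\tau_j^2}{\lambda_j}(\zeta_j-z).
$$
Let $\Phi$ be a primitive of $g$, and define
$$V=V_{h_0}+\frac{\Phi(z)}{\gamma_0}+\sum_j\frac{\tau_j^2}{\lambda_j^2}\Phi(\zeta_j).$$
By (10),
$$
\dot V\le-\tau_*zg(z)-\sum_j\frac{\tau_j^2}{\lambda_j}\big(g(z)-g(\zeta_j)\big)(z-\zeta_j)\le-\tau_*zg(z).
$$
We take $W=\tau_*zg(z)$. Property (i) holds because all orders are equal.

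**Case 2.** Now let $g(S)=1-m/f(S,I^*)$. This function is strictly increasing, is less than $1$, and vanishes at $S^*$. Extend it to $S=\infty$ by its limit. For $I>0$ define
$$\theta(I)=\sup\{S\ge0:f(S,I)\le m\}\in(0,\infty],\qquad h_1(I)=g(\theta(I)).$$
For each $S>0$, the sets $\{I:\theta(I)>S\}=\{I:f(S,I)<m\}$ and $\{I:\theta(I)<S\}=\{I:f(S,I)>m\}$ are open. So $\theta$ is continuous, and by $(H_3)$ it is non-decreasing. Thus $h_1$ is continuous and non-decreasing, $h_1(I^*)=0$, and
$$U\ \text{ has the same sign as }\ g(S)-h_1(I).\tag{11}$$
Define the continuous non-decreasing function
$$
h=\max(h_0,h_1)\ \text{ on }[I^*,\infty),\qquad h=\min(h_0,h_1)\ \text{ on }(0,I^*],
$$
and put $V=\int_{S^*}^Sg+V_h$. Each term depends on a single variable, so (i) and (ii) hold.

Fix $(S,I)$ and omit the arguments of $g,h,h_0,h_1$. Since $\dot S=-\mu x-U-my$, inequality (9) gives
$$\dot V\le-\mu xg+\Xi(h),\qquad \Xi(\eta):=(\eta-g)U-mgy .$$
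It remains to show that $\Xi(h)\le0$, for then $W=\mu xg$ satisfies (iii).

Put $f_*=f(S,I^*)$ and $U_*=I(f_*-m)=If_*g$. Since $h_0-g=m/f_*-I^*/I$,
$$(h_0-g)U_*-mgy=g\,(mI-f_*I^*-my)=-I^*f_*g^2.$$
Together with $(H_3)$, this gives
$$\Xi(h_0)=-I^*f_*g^2+(h_0-g)(U-U_*),\qquad y\,(U-U_*)\le0.\tag{12}$$
If $y=0$, then $h=h_0$ and $U=U_*$, so $\Xi(h)\le0$. Four cases remain, and we use (11) in each.

* *$y>0$ and $g\ge h_0$.* Here $gy>0$. If $h_1>g$, then $h=h_1$ and $U<0$. If $h_1\le g$, then $h\le g$ and $U\ge0$. Either way $(h-g)U\le0$, so $\Xi(h)\le0$.
* *$y>0$ and $g<h_0$.* By (12), $\Xi(h_0)\le0$. If $h\ne h_0$, then $h=h_1>h_0>g$, so $U<0$ and $\Xi(h)=\Xi(h_0)+(h-h_0)U\le0$.
* *$y<0$ and $g\le h_0$.* Here $gy>0$. If $h_1<g$, then $h=h_1$ and $U>0$. If $h_1\ge g$, then $h\ge g$ and $U\le0$. Again $(h-g)U\le0$, so $\Xi(h)\le0$.
* *$y<0$ and $g>h_0$.* By (12), $\Xi(h_0)\le0$. If $h\ne h_0$, then $h=h_1<h_0<g$, so $U>0$ and $\Xi(h)=\Xi(h_0)+(h-h_0)U\le0$. ∎

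We also need an averaged form of the known convexity inequality for Caputo derivatives [7, 20, 21]. We include a proof that assumes no differentiability of the solution.

**Lemma 5.** *Let $0<\nu\le1$ and $D^\nu u=v$ on $[0,\infty)$, with $u$ bounded and $v$ continuous. If $\Phi\in C^1(\mathbb R)$ is convex, then*
$$\liminf_{T\to\infty}\frac1T\int_0^T\Phi'(u)\,v\,dt\ge0.$$

*Proof.* For $\nu=1$ the integral is bounded. For $\nu<1$, put $\kappa(t)=t^{-\nu}/\Gamma(1-\nu)$. It suffices to prove
$$\int_0^T\Phi'(u)v\,dt\ge\big(\kappa*(\Phi(u)-\Phi(u(0)))\big)(T),$$
because the right side is $O(T^{1-\nu})$. Both sides depend continuously on $v\in C[0,T]$, so we may take $v$ to be a polynomial. Then $u$ is absolutely continuous, is $C^1$ on $(0,T]$, and satisfies $v=\kappa*u'$.

Fix $t\in(0,T]$ and put $\Psi(s)=\Phi(u(s))-\Phi(u(t))-\Phi'(u(t))(u(s)-u(t))$. Then $\Psi\ge0$, and $\Psi(s)=O(t-s)$ as $s\uparrow t$. Integration by parts gives
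$$
\big(\kappa*(\Phi\circ u)'\big)(t)-\Phi'(u(t))v(t)=\int_0^t\kappa(t-s)\Psi'(s)\,ds=-\kappa(t)\Psi(0)+\int_0^t\kappa'(t-s)\Psi(s)\,ds\le0 .
$$
Integrating over $t\in(0,T)$ completes the proof. ∎

### 3.4 The endemic equilibrium

**Theorem 4.** *Assume $(H_0)$–$(H_2)$ and $R_0>1$. Suppose either that the four orders are equal and $f_I\le f_S$, or that the orders are arbitrary in $(0,1]$ and $f_I\le0$. Then:*

*(i) $E_f$ is unstable;*

*(ii) $E^*$ is globally asymptotically stable in $\Omega$, and $\Omega$ is exactly its basin of attraction.*

*Proof.* Part (i) follows from (ii), since $E_f$ lies in the closure of $\Omega$. Stability of $E^*$ is in Lemma 3, and solutions starting outside $\Omega$ tend to $E_f$. It remains to take $X(0)\in\Omega$ and prove that $X(t)\to E^*$.

*Step 1: the mean of $W$ vanishes.* Take $V$ and $W$ from Lemma 4. By Lemma 2, for $t\ge2$ each $u_j(X(t))$ stays in a compact interval inside the domain of $\Phi_j$. Continue $\Phi_j$ by its tangent lines outside that interval. This gives a convex function $\tilde\Phi_j\in C^1(\mathbb R)$.

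Let $\nu_j$ be the common order of the variables in $u_j$. Then $D^{\nu_j}[u_j(X)]=\dot u_j(X)$. The function $\sum_j\tilde\Phi_j'(u_j(X))\,\dot u_j(X)$ is continuous on $[0,\infty)$, and for $t\ge2$ it equals $\dot V(X)\le-W(X)$. Applying Lemma 5 to each term, we get
$$\lim_{T\to\infty}\frac1T\int_2^TW(X(t))\,dt=0 .$$
Hence for each $n$ there is $t_n\ge n+2$ with $\int_{t_n-n}^{t_n+n}W(X)\,dt\le1/n$. Along a subsequence, $X(t_n+\cdot)$ has a limit satisfying (6). By Lemma 2 this limit takes values in $(0,\infty)^4$, and $W$ vanishes on it. So it has $z\equiv0$.

*Step 2: the limit is $E^*$.* For this limit put $\tilde J=J-mI^*$. Subtracting the equilibrium relations from (6) gives
$$x=-r_1\star\tilde J,\qquad y-k\star y=r_2\star\tilde J.$$
Therefore
$$0=z-k\star z=(k*r_1-r_1+\epsilon r_2)\star\tilde J .$$
The transform of this kernel is $-\hat r_1\hat r_2\,(L-\epsilon P)$. Since $\epsilon=1$ only when $\alpha_1=\alpha_2$, we have $\operatorname{Re}(L-\epsilon P)\ge m-\epsilon\mu>0$ on the imaginary axis. By (F3), $\tilde J\equiv0$. Thus $x\equiv0$ and $y=k\star y$, which forces $y\equiv0$ because $\int k<1$. By (6), the limit is the constant $E^*$.

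The second assertion of Lemma 3 now gives $X(t)\to E^*$. ∎

The next result refines the local upper bound of [12] for this model.

**Theorem 5.** *In Case 1 or 2, suppose that $\alpha=\min_i\alpha_i<1$ and $R_0\ne1$. If $R_0<1$, let $E=E_f$ and $X(0)\in\mathbb R^4_+$. If $R_0>1$, let $E=E^*$ and $X(0)\in\Omega$. Let $\Pi$ be the projection onto the coordinates with $\alpha_i=\alpha$. Then*
$$\lim_{t\to\infty}t^\alpha\,(X(t)-E)=-\frac{DF(E)^{-1}\,\Pi\,(X(0)-E)}{\Gamma(1-\alpha)} .$$
*In particular, the rate $t^{-\alpha}$ is exact whenever $\Pi(X(0)-E)\neq0$.*

*Proof.* We use (8). Call a kernel $\kappa\in L^1(0,\infty)$ *regular* if $t\kappa(t)$ is bounded and tends to $0$. The kernels $r$ and $B$ are regular, since the entries of $r$ are non-increasing and integrable.

Multiplying $Q=B+B*Q$ by $t$ gives $tQ=v+B*(tQ)$, with $v=tB+(tB)*Q$. By (F2), $tQ=v+Q*v$, so $Q$ is regular. The identity $tG=tr+(tQ)*r+Q*(tr)$ shows that $G$ is regular too.

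If $\kappa$ is regular, $u$ is bounded and $t^\alpha u(t)\to u_\infty$, then
$$t^\alpha(\kappa*u)(t)\to\Big(\int_0^\infty\kappa\Big)u_\infty.\tag{13}$$
Indeed, the part of the integral with $s\le t/2$ gives this limit by dominated convergence. The remaining part is $t^\alpha\,o(1/t)\,O(t^{1-\alpha})=o(1)$.

By (F1), $t^\alpha e(t)\to\Pi/\Gamma(1-\alpha)$. Also $\mathrm{Id}+\hat Q(0)=(\mathrm{Id}-\hat B(0))^{-1}=-M^{-1}$. So (13) gives
$$t^\alpha Z(t)\to-M^{-1}\Pi/\Gamma(1-\alpha).$$

It remains to show that $G*\mathcal N(Y)=o(t^{-\alpha})$. Let $\varpi(t)=(1+t)^{-\alpha}$. By (13), $|G|*\varpi\le c_1\varpi$ for some $c_1>0$. Since $Y\to0$ by Theorems 3 and 4, there is $c_2$ with $|\mathcal N(Y)|\le|Y|/(2c_1)+c_2\varpi$ on $[0,\infty)$. Then (8) gives
$$\max_{[0,T]}\frac{|Y|}{\varpi}\le c_3+\frac12\max_{[0,T]}\frac{|Y|}{\varpi},$$
with $c_3$ independent of $T$. Hence $Y=O(t^{-\alpha})$ and $\mathcal N(Y)=o(t^{-\alpha})$. One more application of (13) finishes the proof. ∎

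## 4 Necessity of the hypotheses

In this section only $(H_0)$–$(H_2)$ are assumed. Fix the orders. We say that $f$ has the *threshold property* if, for every transmission rate $\beta>0$ and all positive $\Lambda,\mu,\rho,\phi,\sigma,\omega,d$, system (1) with $\beta f$ in place of $f$ behaves as follows:

* when $R_0\le1$, $E_f$ is globally asymptotically stable in $\mathbb R_+^4$;
* when $R_0>1$, an endemic equilibrium is globally asymptotically stable in $\Omega$.

**Theorem 6.** *Assume $(H_0)$–$(H_2)$.*

*(i) If the four orders are equal, then $f$ has the threshold property if and only if $(H_3')$ holds. The necessity holds for arbitrary orders.*

*(ii) If $\alpha_1\ne\alpha_2$, then $f$ has the threshold property if and only if $(H_3)$ holds.*

*Proof.* Sufficiency follows from Theorems 3 and 4. For necessity, note that the threshold property rules out both a second endemic equilibrium and an unstable one.

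Any point $(\bar S,\bar I)\in(0,\infty)^2$ can be made to correspond to an endemic equilibrium. Given $\beta$, put $m=\beta f(\bar S,\bar I)$, take any $\mu\in(0,m)$, and set
$$
\omega=\sigma=d=1,\quad \phi=\frac{(m-\mu)\xi_2}{2\mu},\quad \rho=\frac{(m-\mu)\xi_3}{2(\mu+d)},\quad \Lambda=\mu\bar S+m\bar I.\tag{14}
$$
Then $m$ is the constant in (2), and $E=(\bar S,\bar I,\phi\bar I/\xi_2,\rho\bar I/\xi_3)$ is an equilibrium. Moreover, $p+q\le\phi+\rho\to0$ as $\mu\uparrow m$.

*(i)* Suppose that $f_I>f_S$ at some point $(\bar S,\bar I)$. By continuity we may assume $\bar I>0$. Use (14) with $\beta=1$ and with $\mu$ so close to $m$ that $f_I>(m/\mu)f_S$ at this point. The function $\psi$ in the proof of Theorem 2 then satisfies $\psi(\bar I)=m$, $\psi'(\bar I)>0$ and $\psi(\Lambda/m)=0$. So $\psi=m$ has another root in $(\bar I,\Lambda/m)$, and there are two endemic equilibria.

*(ii)* Suppose that $f_I>0$ at some $(\bar S,\bar I)\in(0,\infty)^2$. The constants $m$, $a$ and $b$ in (7) are positive and proportional to $\beta$. Hence the ratio of the left side to the right side of
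$$a\,(m+b/2)\,(b/4)^{-\alpha_1/\alpha_2}<b/2$$
is a constant multiple of $\beta^{1-\alpha_1/\alpha_2}$. Since $\alpha_1\ne\alpha_2$, the inequality holds for some $\beta$. Fix this $\beta$, and use (14) with $p+q\le b/4$.

At $s_1=(b/4)^{1/\alpha_2}$ we have $K(s_1)\le b/2$, so $\chi(s_1)<0$. As $\chi(s)\to+\infty$ for real $s\to\infty$, there is $s_0>0$ with $\chi(s_0)=0$. Choose a real unit vector $v$ with $v^{\mathsf T}(\Delta(s_0)-M)=0$.

Suppose that $E$ is stable, and take $Y(0)=\delta v$ with $\delta>0$ small. Then $Y$ is bounded, and for $\operatorname{Re}s>0$,
$$(\Delta(s)-M)\hat Y(s)=\frac\delta s\,\Delta(s)v+\widehat{\mathcal N(Y)}(s).\tag{15}$$
The analytic function $\det(\Delta-M)$ has at most countably many zeros in $\operatorname{Re}s>0$. Choose $\varsigma\in(0,s_0)$ such that none lies on the line $\operatorname{Re}s=\varsigma$. On this line $(\Delta-M)^{-1}$ and $(\Delta-M)^{-1}\Delta$ are bounded, and $1/s$ is square integrable.

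Write $\|u\|^2=\int_0^\infty \exp(-2\varsigma t)\,|u|^2dt$. By (15) and Plancherel's theorem, $\|Y\|\le c\,(\delta+\|\mathcal N(Y)\|)$, with $c$ independent of $\delta$. Stability gives $\|\mathcal N(Y)\|=o(1)\|Y\|$ as $\delta\to0$. Therefore $\|\mathcal N(Y)\|=o(\delta)$.

Now multiply (15) by $v^{\mathsf T}$ at $s=s_0$. Since $s_0>\varsigma$, the Cauchy–Schwarz inequality gives
$$\frac{\delta}{s_0}\,v^{\mathsf T}\Delta(s_0)v=-v^{\mathsf T}\widehat{\mathcal N(Y)}(s_0)=o(\delta).$$
This is impossible because $\Delta(s_0)$ is positive definite. Hence $E$ is unstable. ∎

## 5 Applications

**Non-monotone incidence.** For $\beta,c>0$, consider the psychological and media responses of [2, 3]:
$$f(S,I)=\frac{\beta S}{1+cI^2},\qquad f(S,I)=\beta S\exp(-cI).$$
Both satisfy $(H_0)$–$(H_3)$. For these functions, $(H_4)$ would require $f(S,I)I\ge f(S,I^*)I^*$ for all $I>I^*$, whereas $f(S,I)I\to0$ as $I\to\infty$. So $(H_4)$ fails whenever $E^*$ exists. Theorems 3 and 4 nevertheless give the threshold property, for any four orders.

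For example, take the Moroccan parameters of [4, 8]. Since $f(S,0)=\beta S$, the reproduction number keeps the value $R_0\approx7.534$ reported there, and $E^*$ attracts all of $\Omega$ for every $c$. This includes the initial data of those papers. They have $C_0=0$, so the logarithmic Lyapunov function of [8] is infinite at the initial time.

**Contacts that increase with density.** Let
$$f(S,I)=\beta S\,\frac{S+I}{c+S+I}.$$
Here $f_I>0$ for $S>0$, so both $(H_3)$ and $(H_4)$ fail. However, $f_S-f_I=\beta(S+I)/(c+S+I)>0$. By Theorem 6, this function has the threshold property when the orders are equal, and loses it as soon as $\alpha_1\ne\alpha_2$.

## 6 Conclusion

Under $(H_0)$–$(H_2)$, the global stability theorem of Boukhouima et al. [8] remains true when $(H_3)$ and $(H_4)$ are replaced by the single inequality $f_I\le f_S$. This inequality characterizes the incidence functions for which $R_0$ is a global threshold at all parameter values and transmission rates. When the susceptible and infected classes have different orders, the characterizing condition is $f_I\le0$. For $R_0\ne1$ and $\alpha=\min_i\alpha_i<1$, convergence to the stable equilibrium has the exact rate $t^{-\alpha}$, unless all variables of order $\alpha$ start at their equilibrium values.

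One configuration of orders is not fully classified. If $\alpha_1=\alpha_2$ but $\alpha_3$ or $\alpha_4$ differs from them, we have shown that $f_I\le0$ is sufficient for the threshold property and that $f_I\le f_S$ is necessary. We do not know the exact condition in that case.
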